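\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{pn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Round}{Round}

\title{An Algorithm for Envelope Estimation\\ with Uniform Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

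\begin{document}
\maketitle

\begin{abstract}
The 1D algorithm of Cook and Zhang estimates the envelope of a matrix pair $(M,U)$, and its consistency theory holds that pair fixed. We propose an algorithm whose guarantee is uniform over all pairs and all dimensions. Suppose that $M$ and $U$ are estimated with spectral-norm error $\epsilon$ and that the working dimension $k$ is at least the envelope dimension $u$. The algorithm returns a subspace of dimension exactly $k$ that reduces $M$ and contains $\spn(U)$ up to an error of an absolute constant times $\epsilon$. No eigenvalue gap or signal condition is needed. For $k=u$ the algorithm is Fisher consistent and inherits $\sqrt n$-consistency from its input. Moreover, at every pair with $M>0$ and $U\ge0$, its worst-case subspace error is the smallest possible for a Fisher consistent rule, up to an absolute factor in $\epsilon$. The algorithm uses matrix factorizations and semidefinite programs, which we treat as exact operations. Its constants are very large.
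\end{abstract}

\section{Introduction}

An envelope is the smallest subspace that carries a parameter of interest and reduces a covariance matrix. Cook et al.\ (2010) introduced envelopes to discard the part of a multivariate response that has no bearing on the regression coefficients, and Cook et al.\ (2013) connected them with partial least squares. In the generic problem we have estimators $(\hM,\hU)$ of a pair $(M,U)$, and we seek the smallest reducing subspace $\cE_M(U)\subseteq\R^d$ of $M$ that contains $\spn(U)$. Its dimension is denoted by $u$.

Cook and Zhang (2016) studied two methods for this problem, full Grassmann (FG) optimization and the one-dimensional (1D) algorithm. Their main results, Propositions 5 and 6 of the arXiv version, state that for $M>0$, $U\ge0$ and known $u$ the 1D algorithm is Fisher consistent and inherits $\sqrt n$-consistency from $(\hM,\hU)$. Faster solvers were given by Cook et al.\ (2016) and Cook and Zhang (2018), and dimension selection was treated by Zhang and Mai (2018). The consistency results in these articles keep $(M,U)$ and $d$ fixed. Zhang et al.\ (2023) obtained finite-sample bounds for an estimator that selects eigenvectors of $\hM$. Those bounds require gaps between the eigenvalues of $M$ and between the scores that rank the eigenvectors.

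These results leave open what an algorithm can deliver when some directions are weak or some eigenvalues are close. The envelope may then be impossible to locate. An envelope analysis, however, rests on two relations: the subspace should reduce $M$ and it should contain $\spn(U)$. We can still ask that both relations hold to the accuracy of the data.

We give two results in this direction. Let
\[
\epsilon_n=\max\{\|\hM-M\|,\ \|\hU-U\|\}
\]
be the error of the input in the spectral norm. First, for a working dimension $1\le k<d$ we construct a $k$-dimensional subspace $\hE_k$ whose projection $\widehat P$ satisfies
\begin{equation}\label{eq:main}
\max\{\|(I-\widehat P)M\widehat P\|,\ \|(I-\widehat P)U\|\}\le (C+1)\,\epsilon_n
\qquad\text{whenever }u\le k .
\end{equation}
Here $C$ is an absolute constant, $M$ is any symmetric matrix, $U$ is any matrix, and $\epsilon_n$ is neither known nor assumed small. In the sense of (\ref{eq:main}), $\sqrt n$-consistency passes from the input to the estimator uniformly over the whole parameter space. The FG and 1D estimators lack this property even for $d=2$. The algorithm searches over a logarithmic number of levels, and at each level it uses polynomially many exact matrix factorizations and semidefinite programs of polynomial size. To our knowledge, no earlier algorithm of this complexity satisfies (\ref{eq:main}).

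Second, for $k=u$ we convert (\ref{eq:main}) into a dimension-free bound on the distance between $\hE_u$ and $\cE_M(U)$. Fisher consistency and ordinary $\sqrt n$-consistency follow. At every pair with $M>0$ and $U\ge0$, and at every error level, no Fisher consistent rule has a better worst-case bound, apart from an absolute factor in $\epsilon_n$. The constant $C$ is very large and we have not evaluated it, so our contribution is theoretical.

Section~\ref{sec:review} reviews envelopes and gives two examples that are difficult for existing methods. Section~\ref{sec:obj} introduces our objective function. The algorithm and its properties are in Section~\ref{sec:alg}, where Proposition~\ref{pn:main} is the main result. Section~\ref{sec:ill} gives illustrations and Section~\ref{sec:con} concludes. The propositions are proved in the Appendix.

We write $\Sym^d$ for the real symmetric $d\times d$ matrices, and inequalities between them refer to the positive semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The distance between two pairs is $\max\{\|M-M'\|,\|U-U'\|\}$. Projections are real and orthogonal, $P_\cS$ projects onto $\cS$, and $Q_\cS=I-P_\cS$. We put $[A,X]=AX-XA$. For $A\in\Sym^d$ and a projection $E$ we have $\|[A,E]\|=\|(I-E)AE\|$. Functions of Hermitian matrices are defined spectrally, and $H_\pm=(|H|\pm H)/2$.

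\section{Review of envelopes}\label{sec:review}

\subsection{Definition of an envelope}

\begin{defi}[Cook et al., 2010]
Let $M\in\Sym^d$ and $U\in\R^{d\times q}$. A subspace $\cS$ reduces $M$ if $Q_\cS MP_\cS=0$. The envelope $\cE_M(U)$ is the smallest subspace that reduces $M$ and contains $\spn(U)$.
\end{defi}

We omit the customary requirement $\spn(U)\subseteq\spn(M)$, which plays no role here. The envelope equals $\sum_iP_i\spn(U)$, where the $P_i$ project onto the eigenspaces of $M$. By adjoining eigenvectors of $M$ it can be enlarged to a reducing subspace of any dimension between $u$ and $d$.

\subsection{Two examples}\label{sec:ex}

For $u=1$ the FG and 1D estimators coincide. Both minimize
\[
J_n(w)=\log(w^T\hM w)+\log\{w^T(\hM+\hU)^{-1}w\}
\]
over unit vectors $w$. Let $e_i$ be the coordinate vectors, put $t=n^{-1/4}$, and take
\[
M=\hM=\diag(1+t,1-t),\qquad U=t^2e_1e_1^T,\qquad \hU=t^2(e_1+e_2)(e_1+e_2)^T .
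\]
Then $u=1$ and $\epsilon_n\le2n^{-1/2}$. For $w=(\cos\theta,\sin\theta)^T$ and $s=\sin2\theta$, the two quadratic forms in $J_n$ are $1+t\cos2\theta$ and $1-t\cos2\theta-t^2s+O(t^3)$. Hence
\[
J_n(w)=t^2(s^2-s-1)+O(t^3)
\]
uniformly in $\theta$, and the global minimizers have $s\to1/2$. They satisfy
\[
\|(I-ww^T)Mw\|=t|s|\sim \tfrac12n^{-1/4},
\]
so (\ref{eq:main}) fails for every constant. It also fails for the first Krylov direction $\spn(\hU)$, which has $s=1$.

Methods that select eigenvectors of $\hM$ or $\hM+\hU$ have difficulty with close eigenvalues, as Cook et al.\ (2016) point out. Take $M=\diag(1,1,2)$, $U=\hU=e_1e_1^T$ and $\hM=M+n^{-1/2}(e_1v^T+ve_1^T)$, where $v=e_2+e_3$. The eigenvectors of $\hM$ tend to $(e_1\pm e_2)/\sqrt2$ and $e_3$. Those of $\hM+\hU$ tend to $(e_1\pm e_3)/\sqrt2$ and $e_2$. None approaches the envelope $\spn(e_1)$.

\section{An objective function for estimating an envelope}\label{sec:obj}

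\subsection{The objective function and its properties}

We measure the failure of the two defining relations by
\begin{equation}\label{eq:L}
L(\cS)=\max\{\|Q_\cS MP_\cS\|,\ \|Q_\cS U\|\}.
\end{equation}
The sample version $L_n$ uses $\hM\in\Sym^d$ and $\hU\in\R^{d\times q}$. Let $L^*$ and $L_n^*$ be the minima of $L$ and $L_n$ over subspaces of dimension $k$.

\begin{pn}\label{pn:obj}
The value $L(\cS)$ is the distance from $(M,U)$ to the set of pairs $(M',U')$ such that $\cS$ reduces $M'$ and contains $\spn(U')$. The value $L^*$ is the distance to the set of pairs with envelope dimension at most $k$, and $L^*=0$ if and only if $u\le k$. Moreover, $|L_n(\cS)-L(\cS)|\le\epsilon_n$ for all $\cS$.
\end{pn}

It follows that any $k$-dimensional subspace with $L_n(\cS)\le CL_n^*$ satisfies (\ref{eq:main}). This is the usual argument for minimum distance estimators (Donoho and Liu, 1988). The difficulty is to compute such a subspace with $C$ free of the dimensions and of the matrices.

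\subsection{Connections with previous work}\label{sec:prev}

In control theory $\cE_M(U)$ is the reachable subspace of $(M,U)$. For $k=d-1$, $L^*$ is a symmetric version of the distance to uncontrollability (Eising, 1984). For general $k$, Mengi (2012) characterized the corresponding distance without the symmetry constraint by a singular value optimization problem. The quantity $\sigma(\lambda)$ in Section~\ref{sec:alg} comes from this literature. The Fourier argument by which we exploit it is modeled on the passage from resolvent estimates to observability in Burq and Zworski (2004).

Our algorithm draws on three further ideas. The first is Lin's (1997) theorem that two almost commuting Hermitian matrices are near a commuting pair. The real case is due to Loring and S{\o}rensen (2016), the sharp order to Kachkovskiy and Safarov (2016), and formulations through projections to Davidson (1985) and Herrera (2024). Proposition~\ref{pn:round} below is a statement of this type. We prove the computable form that we need, using unitary polar factors as in Friis and R{\o}rdam (1996) and smoothing as in Hastings (2009). The second idea is the upper barrier argument of Batson et al.\ (2012), which gives Proposition~\ref{pn:select}. The third is to strengthen a convex relaxation by constraints that depend on its current solution, as Carr et al.\ (2000) did for covering problems. We impose these constraints by successive projections, in the manner of Motzkin and Schoenberg (1954). Our contribution is the relaxation (\ref{eq:K}) and its combination with these tools, which approximates $L_n^*$ without using a single extra dimension.

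\section{A relax-and-round algorithm}\label{sec:alg}

Fix a trial level $t>0$ and put $A=\hM/t$, $B=\hU/t$ and $m=d-k$. Then $L_n^*\le t$ if and only if the convex set
\[
\cC=\{X\in\Sym^d:\ 0\le X\le I,\ \|[A,X]\|\le1,\ \|XB\|\le1\}
\]
contains a projection of rank $m$. Replacing rank by trace loses too much. If $A=0$ and $B=\lambda I$ with $\lambda>1$, then $I/\lambda\in\cC$ has trace $d/\lambda$, although $\|EB\|=\lambda$ for every nonzero projection $E$. We therefore treat the large and the small eigenvalues of $X$ separately.

The large eigenvalues are handled by Algorithm~\ref{alg:round}. It uses the Takagi factorization: every complex symmetric matrix equals $WDW^T$ with $W$ unitary and $D$ diagonal and nonnegative (Horn and Johnson, 2013, Section 4.4).

\begin{algorithm}
Put $H=X-(\alpha/2)I$. For $\ell=\kappa,2\kappa,4\kappa,\dots$ make the following pass.
\begin{enumerate}
\item For $j\in\mathbb Z$ let $\Pi_j$ be the spectral projection of $A/\ell$ for $[2j-1,2j+1)$.
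\item In a real orthonormal basis of the range of each nonzero $\Pi_j$, find a Takagi factorization $W_jD_jW_j^T$ of the compression of $A/\ell-2jI+\ii H$. Split $\Pi_j=\Pi_j^++\Pi_j^-$ into the spectral projections of $\mathrm{Re}(W_jW_j^T)$ for $[0,\infty)$ and $(-\infty,0)$.
\item Put $R_j=\Pi_j^++\Pi_{j+1}^-$. Let $E_0$ be the spectral projection of $\sum_jR_jH_+R_j$ for $[\alpha/8,\infty)$.
\item If $E_0XE_0\ge(\alpha/4)E_0$ and $(I-E_0)X(I-E_0)\le\alpha I$, stop and return the projection onto $\spn(XE_0)$.
\end{enumerate}
\caption{The rounding step $\Round(A,X,\kappa,\alpha)$.}\label{alg:round}
\end{algorithm}

\begin{pn}\label{pn:round}
For each $\alpha\in(0,1)$ there is a constant $K_\alpha$, depending only on $\alpha$, with the following property. Let $A,X\in\Sym^d$ and $\kappa>0$ satisfy $0\le X\le I$ and $\|[A,X]\|\le\kappa$. Then Algorithm~\ref{alg:round} stops within $K_\alpha$ passes, and its output $E$ satisfies
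\begin{enumerate}
\item[(a)] $\|[A,E]\|\le K_\alpha\kappa$;
\item[(b)] $\|Ex\|\le(4/\alpha)\|Xx\|$ for all $x\in\R^d$;
\item[(c)] $(I-E)X(I-E)\le\alpha I$.
\end{enumerate}
\end{pn}

The rank of $E$ may fall short of $m$. Further directions are then chosen one at a time by the next proposition.

\begin{pn}\label{pn:select}
Let $N$ be a positive integer, and let $x$ be a finitely supported random vector with $\|x\|\le1$ and $\Ex xx^T\le I/N$. Put $G_0=0$ and $b_i=2+2i/N$. For $i=1,\dots,N$, let $x_i$ minimize $\tr(b_iI-G_{i-1}-xx^T)^{-1}$ over the support points with $G_{i-1}+xx^T<b_iI$, and put $G_i=G_{i-1}+x_ix_i^T$. Then every step is feasible and $G_N\le4I$.
\end{pn}

The candidates come from a smaller convex set. Let $a_1,\dots,a_d$ be the eigenvalues of $A$. For a projection $E$ of rank less than $m$, define
\[
F=I-E,\qquad r=m-\rank E,\qquad \rho=40(\|[A,E]\|+2),\qquad
T_j=\begin{pmatrix}I\\ (A-a_jI)/\rho\\ B^T\end{pmatrix}.
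\]
Let $\cK(E)$ be the set of $X'\in\cC$ for which there are $X_1,\dots,X_d\ge0$ with
\begin{equation}\label{eq:K}
\sum_jX_j\le X',\quad \sum_jT_jX_jT_j^T\le3I,\quad
\sum_j\tr(T_jX_jT_j^T)\le3r,\quad \sum_j\tr(FX_j)\ge\frac r4 .
\end{equation}
This set is compact and convex, and finding its nearest point to a given matrix in the Frobenius norm is a semidefinite program. Algorithm~\ref{alg:trial} looks for an $X$ that nearly belongs to the set generated by its own rounding.

\begin{algorithm}
Put $\alpha=1/256$ and $\nu=3072$. Nearest points are in the Frobenius norm.
\begin{enumerate}
\item Let $X$ be the point of $\cC$ nearest to $I$.
\item Repeat the following at most $k/\alpha^2$ times, and report failure if the repetitions are exhausted.
\begin{enumerate}
\item Put $E=\Round(A,X,1,\alpha)$. If $\rank E\ge m$, put $E^\star=E$ and go to step 5.
\item If $\cK(E)$ is empty, report failure. Otherwise find its nearest point $X'$ to $X$, together with matrices $X_j$ satisfying (\ref{eq:K}).
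\item If $\|X'-X\|_F\le\alpha$, go to step 3. Otherwise replace $X$ by $X'$.
\end{enumerate}
\item Write each $X_j$ as a sum of at most $d$ nonzero terms $yy^T$. Keep the pairs $(y,j)$ with $\|T_jy\|^2\le24\|Fy\|^2$, and for each of them form
\[
v=\frac{y}{\|Fy\|},\qquad x=\frac1{\sqrt2}\begin{pmatrix}Fv\\ T_jv/\sqrt{384}\end{pmatrix}.
\]
Select $N=16r$ of the vectors $x$ by the rule of Proposition~\ref{pn:select}, allowing repeats. Let $V$ have the corresponding vectors $v$ as columns.
\item Put $X^\star=(E+VV^T)/(1+\nu)$ and $E^\star=\Round(A,X^\star,2\rho,10^{-8})$.
\item Take $m$ orthonormal eigenvectors of the compression of $A$ to the range of $E^\star$. Return the orthogonal complement of their span.
\end{enumerate}
\caption{One trial at level $t$.}\label{alg:trial}
\end{algorithm}

We can now define the estimator $\hE_k$. If $\cE_{\hM}(\hU)$ has dimension at most $k$, enlarge it to dimension $k$ with eigenvectors of $\hM$ and return the result. Otherwise run Algorithm~\ref{alg:trial} at $t=\|\hU\|,\|\hU\|/2,\|\hU\|/4,\dots$ until the first failure, and let $\hE_k$ be the last subspace returned.

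\medskip
\noindent\textbf{Remark 1.} The only inputs are $\hM$, $\hU$ and $k$. There is no starting value, and the constants $K_\alpha$ need not be known. The results hold however ties are broken. We count spectral and Takagi factorizations and semidefinite programs as exact operations, and we do not analyze finite-precision arithmetic.

\medskip
\noindent\textbf{Remark 2.} The error bounds below use $\hE_k$ only through the computable number $L_n(\hE_k)$. Any other $k$-dimensional estimate, such as the 1D estimate, can be reported with the same guarantees whenever its value of $L_n$ is no larger.

\begin{pn}[Main result]\label{pn:main}
There is an absolute constant $C$ such that the following hold for all $1\le k<d$, all $q$, and all $\hM\in\Sym^d$ and $\hU\in\R^{d\times q}$.
\begin{enumerate}
\item[(i)] The subspace $\hE_k$ has dimension $k$, and $L_n(\hE_k)\le CL_n^*$.
\item[(ii)] For every $M\in\Sym^d$ and $U\in\R^{d\times q}$,
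\[
L(\hE_k)\le CL^*+(C+1)\epsilon_n .
\]
In particular, $L(\hE_k)\le(C+1)\epsilon_n$ whenever $u\le k$.
\item[(iii)] No trial is run if $L_n^*=0$. Otherwise there are at most $1+\log_2(C\|\hU\|/L_n^*)$ trials. Each uses $O(k)$ semidefinite programs of size polynomial in $d+q$, and polynomially many factorizations and arithmetic operations.
\end{enumerate}
\end{pn}

We next consider the distance to the envelope itself. Let $\cE=\cE_M(U)$ have dimension $1\le u<d$, and define
\[
\sigma(\lambda)=\min_{x\in\cE,\ \|x\|=1}\{\|(M-\lambda I)x\|^2+\|U^Tx\|^2\}^{1/2}.
\]
Let $\delta$ be the minimum of $\sigma$ over $\R$, and let $\gamma$ be its minimum over the eigenvalues of $M$ restricted to $\cE^\perp$. Always $0<\delta\le\gamma$, because an eigenvector in $\cE$ orthogonal to $\spn(U)$ could be removed from $\cE$. Put
\[
\omega(\epsilon)=\begin{cases}\epsilon/\gamma,&0\le\epsilon\le\delta,\\ 1,&\epsilon>\delta.\end{cases}
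\]

\begin{pn}\label{pn:angle}
Let $1\le u<d$. Every $u$-dimensional subspace $\cS$ satisfies $\|P_\cS-P_\cE\|\le9L(\cS)/\delta$. If $18L(\cS)\le\delta$, then also $\|P_\cS-P_\cE\|\le10L(\cS)/\gamma$. Consequently,
\begin{equation}\label{eq:angle}
\|P_{\hE_u}-P_\cE\|\le\omega\bigl(18(C+1)\epsilon_n\bigr).
\end{equation}
In particular, $\hE_u=\cE$ when $(\hM,\hU)=(M,U)$, and $P_{\hE_u}$ is $\sqrt n$-consistent when $\hM$ and $\hU$ are.
\end{pn}

Both the slope $1/\gamma$ and the jump at $\delta$ are unavoidable. Let $\Theta_u$ be the class considered by Cook and Zhang (2016), namely the pairs of $d\times d$ matrices with $M>0$, $U\ge0$ and envelope dimension $u$.

\begin{pn}\label{pn:lower}
Let $1\le u<d$. For every $(M,U)\in\Theta_u$ and $\epsilon>0$ there is a pair in $\Theta_u$ within distance $3\epsilon$ of $(M,U)$ whose envelope $\cE'$ satisfies $\|P_{\cE'}-P_\cE\|=\omega(\epsilon)$. Hence every rule that is Fisher consistent on $\Theta_u$ has error at least $\omega(\epsilon)$ at $(M,U)$ for some input with $\epsilon_n\le3\epsilon$.
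\end{pn}

This lower bound concerns the worst input of a given accuracy. It is not a statement about efficiency under a particular sampling distribution.

\section{Illustrations}\label{sec:ill}

\subsection{Response envelopes}

Consider $Y_i=\mu+\beta X_i+\varepsilon_i$, $i=1,\dots,n$, with $\beta\in\R^{d\times q}$ and $n>d+q$. Let the predictors be fixed with sample covariance $I_q$, and let the errors be independent $N(0,\Sigma)$ with $\|\Sigma\|\le1$. Take $(M,U)=(\Sigma,\beta)$, and estimate it by the residual covariance matrix and the least squares coefficients.

An $N\times d$ standard normal matrix $G$ satisfies $\Ex\|G\|\le c(\sqrt N+\sqrt d)$ and $\Ex\|G^TG-NI\|\le c(\sqrt{Nd}+d)$ with $c$ absolute (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Applying these bounds with $N=q$ and $N=n-q-1$ shows that $\Ex\epsilon_n$ is at most an absolute multiple of $\{(d+q)/n\}^{1/2}$. By Proposition~\ref{pn:main},
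\[
\sup_{\beta,\Sigma}\ \Ex\bigl\{\|Q_{\hE_k}\Sigma P_{\hE_k}\|+\|Q_{\hE_k}\beta\|\bigr\}\le c'\sqrt{\frac{d+q}{n}},
\]
where $c'$ is absolute and the supremum is over all parameters with $\|\Sigma\|\le1$ and $u\le k$. For a new observation, the discarded part of the response is thus nearly unaffected by the predictors and nearly uncorrelated with the retained part, whatever the size of $\beta$.

\subsection{Eigenvalue gaps}

Suppose that the eigenvalues of $M$ are at least $\Delta>0$ apart and that every unit eigenvector $v\in\cE$ has $\|U^Tv\|\ge s$. Then
\[
\gamma\ge\Delta,\qquad \delta\ge\frac{s\Delta}{\Delta+4\|U\|}.
\]
The first inequality is immediate. For the second, let $(x,\lambda)$ attain $\delta$. Write $x=cv+x'$, where $v\in\cE$ is the eigenvector with eigenvalue nearest to $\lambda$ and $x'\perp v$. Then $\|x'\|\le2\delta/\Delta$ and $|c|\ge1-\|x'\|$, so $\delta\ge\|U^Tx\|\ge s-2\|U\|\|x'\|$.

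Thus (\ref{eq:angle}) contains a bound of order $\epsilon_n/\Delta$ under gap conditions, with no factor depending on $u$ or $d$. It also applies without gaps. The second example of Section~\ref{sec:ex} has a repeated eigenvalue, and yet $\delta=\gamma=1$.

\section{Conclusion}\label{sec:con}

When the working dimension is at least $u$, the defining relations of an envelope can be met to within an absolute multiple of the input error, without nonconvex optimization and without further conditions on the parameters. When it equals $u$, the same estimator locates the envelope as well as any Fisher consistent rule on $\Theta_u$ can in the worst case, up to an absolute factor in that error. Whether a fast algorithm can achieve this with a small constant remains open.

\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Proposition~\ref{pn:obj}}

\begin{proof}
The value (\ref{eq:L}) changes by at most the distance between two pairs. This gives the last claim, and shows that $L(\cS)$ is at most the distance in the first claim. The pair $(P_\cS MP_\cS+Q_\cS MQ_\cS,\ P_\cS U)$ is at distance exactly $L(\cS)$. Finally, a pair has envelope dimension at most $k$ if and only if (\ref{eq:L}) vanishes at some $k$-dimensional subspace, and the minimum $L^*$ is attained by compactness.
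\end{proof}

\subsection{A smoothing lemma}\label{app:smooth}

For $w>0$ let $f(x)=w^{-1/2}\cos\{\pi x/(2w)\}$ on $[-w,w]$, and let $f=0$ elsewhere. Then
\[
\int f^2=1,\qquad \int (f')^2=\frac{\pi^2}{4w^2},\qquad
\int x^2f^2=\Bigl(\frac13-\frac2{\pi^2}\Bigr)w^2\le\Bigl(\frac{3w}8\Bigr)^2 .
\]
Put $p(t)=|\int f(x)e^{-\ii tx}dx|^2/(2\pi)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $p$ is a probability density with $\int|t|p(t)\,dt\le\pi/(2w)$. Its characteristic function is the autocorrelation of $f$, which vanishes outside $(-2w,2w)$. We also use, for symmetric $A_1$ and $A_2$,
\begin{equation}\label{eq:duh}
\|e^{\ii tA_1}Z-Ze^{\ii tA_2}\|\le|t|\,\|A_1Z-ZA_2\|,
\end{equation}
which follows by differentiating $e^{\ii tA_1}Ze^{-\ii tA_2}$.

\begin{lem}\label{lem:pinch}
Let $A$ be symmetric and $Y\ge0$. Let $R_j$, $j\in\mathbb Z$, be mutually orthogonal projections with sum $I$. Suppose that the range of $R_j$ lies in the spectral subspace of $A$ for an interval $I_j$, and that $I_i$ and $I_j$ are at least $2w$ apart when $|i-j|\ge3$. Then
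\[
Y\le3\sum_jR_jYR_j+\frac{3\pi}{w}\|[A,Y]\|\,I .
\]
\end{lem}

\begin{proof}
Let $Y'=\int p(t)e^{\ii tA}Ye^{-\ii tA}dt$. By (\ref{eq:duh}), $\|Y-Y'\|\le\pi\|[A,Y]\|/(2w)$. In an eigenbasis of $A$, the entries of $Y'$ vanish between eigenvalues at least $2w$ apart. Hence $R_iY'R_j=0$ for $|i-j|\ge3$.

For $l=0,1,2$ let $D_l$ be the sum of the $R_j$ with $j\equiv l\pmod3$. The Cauchy--Schwarz inequality gives $Y\le3\sum_lD_lYD_l$. The maps $Z\mapsto\sum_lD_lZD_l$ and $Z\mapsto\sum_jR_jZR_j$ are contractions that agree at $Y'$. Their values at $Y$ therefore differ by at most $2\|Y-Y'\|$.
\end{proof}

\subsection{Proposition~\ref{pn:round}}

\begin{proof}
In each pass the $R_j$ are mutually orthogonal projections with sum $I$, and $\|H\|\le1$. Put $Y_\pm=\sum_jR_jH_\pm R_j$. We first show that for each $\eta>0$ there is a $\zeta\in(0,1]$, depending only on $\eta$, such that $\|[A/\ell,H]\|\le\zeta$ implies
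\begin{align}
H_\pm&\le3Y_\pm+\eta I,\label{eq:dom}\\
\|H_+R_jH_-\|&\le\eta\quad\text{for all }j.\label{eq:sep}
\end{align}

\emph{Step 1: proof of (\ref{eq:dom}).} Choose a polynomial $\phi$ that is nonnegative and within $\eta/8$ of $x_+$ on $[-1,1]$. Then $\|[A/\ell,\phi(\pm H)]\|\le c_\phi\zeta$, where $c_\phi$ depends only on $\phi$. Apply Lemma~\ref{lem:pinch} to $A/\ell$ and $\phi(\pm H)$, with $I_j=[2j-1,2j+3)$ and $w=1$. This gives $H_\pm\le3Y_\pm+(\eta/2+3\pi c_\phi\zeta)I$, which suffices for small $\zeta$.

\emph{Step 2: proof of (\ref{eq:sep}).} Write $Z\approx Z'$ if $\|Z-Z'\|$ is bounded by a function of $\zeta$ alone that tends to zero with $\zeta$. Every factor in the relations below has norm bounded by an absolute constant, so the relations can be added and multiplied. For Hermitian $Z_1,Z_2$ and a fixed continuous function $\psi$,
\begin{equation}\label{eq:rule}
Z_1Z\approx ZZ_2\quad\Longrightarrow\quad\psi(Z_1)Z\approx Z\psi(Z_2).
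\end{equation}
This holds for polynomials by telescoping, and then for $\psi$ by uniform approximation.

Let $S_j=\sum_{i\ge j}R_i-\sum_{i<j}R_i$. Since $R_j=(S_j-S_{j+1})/2$, it is enough to prove $H_+S_jH_-\approx0$. Fix $j$ and abbreviate
\[
S=S_j,\qquad \Pi=\Pi_j,\qquad \widetilde A=A/\ell-2jI,\qquad a=\Pi\widetilde A\Pi,\qquad h=\Pi H\Pi .
\]
The matrix $S$ equals $\Pi_j^+-\Pi_j^-$ on the range of $\Pi$, and equals $\mathrm{sign}(\widetilde A)$ on its orthogonal complement.

We begin on the range of $\Pi$. The Takagi factorization gives $T=a+\ii h=OG$, where $O=W_jW_j^T$ is symmetric and unitary and $G=\overline{W}_jD_jW_j^T$ is Hermitian and positive semidefinite. Write $O=c+\ii s$ with $c$ and $s$ real symmetric. Unitarity gives $cs=sc$. Since $S$ is here a function of $c$, it commutes with $s$. Also $S|c|=c$.

We have $T^*T-TT^*=2\ii\,\Pi[\widetilde A,H]\Pi\approx0$, that is, $G^2\approx OG^2O^*$. By (\ref{eq:rule}), $GO\approx OG$, and taking adjoints gives $GO^*\approx O^*G$. So $G$ nearly commutes with $c$ and $s$, and by (\ref{eq:rule}) the same is true of fixed continuous functions of these matrices. Taking Hermitian and skew-Hermitian parts of $T$ yields $a\approx cG$ and $h\approx sG$.

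The positive semidefinite matrix $G^{1/2}|s|G^{1/2}$ is $\approx|s|G$, and its square is $\approx s^2G^2\approx h^2$. Taking square roots by (\ref{eq:rule}) gives $|h|\approx|s|G$, and hence $h_\pm\approx s_\pm G\approx Gs_\pm$. In the same way $|a|\approx|c|G$. Therefore
\begin{equation}\label{eq:local}
h_+Sh_-\approx Gs_+Ss_-G=0,\qquad S|a|\approx cG\approx a .
\end{equation}

We now return to $\R^d$. Let $g$ be the function $\max\{-1,\min(1,x)\}$ applied to $\widetilde A$, and let $\chi=I-|g|$. The identity $\arctan x=\int_0^\infty e^{-t}t^{-1}\sin(tx)\,dt$ and (\ref{eq:duh}) give $\|[\arctan\widetilde A,H]\|\le\zeta$. Both $g$ and $\chi$ are fixed continuous functions on $[-\pi/2,\pi/2]$ applied to $\arctan\widetilde A$. By (\ref{eq:rule}) they nearly commute with $H$ and $H_\pm$. Since $\chi=\chi\Pi$, we have $H\chi\approx\chi H\Pi=\chi h$. Hence
\[
H_+\chi\approx\chi h_+,\qquad \chi H_-\approx h_-\chi .
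\]
Moreover $S(I-\chi)\approx g$. This is exact on the complement of the range of $\Pi$, and it is (\ref{eq:local}) on that range. Using also its transpose, we obtain
\[
S=\chi S\chi+(I-\chi)S\chi+S(I-\chi)\approx\chi S\chi+g(I+\chi).
\]
As $H_+H_-=0$, it follows from (\ref{eq:local}) that
\[
H_+SH_-\approx\chi h_+Sh_-\chi+g(I+\chi)H_+H_-\approx0 .
\]

\emph{Step 3: the algorithm stops.} Take $\eta=\alpha^2/200$ and the corresponding $\zeta$, and consider a pass with $\ell\ge\kappa/\zeta$. Since $X=(\alpha/2)I+H_+-H_-$, (\ref{eq:dom}) gives
\[
(I-E_0)X(I-E_0)\le(\alpha/2+3\alpha/8+\eta)I\le\alpha I .
\]
By (\ref{eq:sep}), $\|Y_+Y_-\|=\max_j\|R_jH_+R_jH_-R_j\|\le\eta$. Hence $\|E_0Y_-\|\le8\eta/\alpha$, and (\ref{eq:dom}) gives
\[
E_0XE_0\ge(\alpha/2-24\eta/\alpha-\eta)E_0\ge(\alpha/4)E_0 .
\]
The algorithm therefore stops at some $\ell\le2\kappa/\zeta$.

\emph{Step 4: properties of the output.} Consider the pass at which the algorithm stops. If $E_0=0$ the claims are immediate, so assume otherwise. The matrix
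\[
A'=\ell\sum_j(2j+1)R_j=\ell\sum_j(2j\Pi_j+\Pi_j^+-\Pi_j^-)
\]
commutes with $Y_+$ and so with $E_0$. Also $\|A-A'\|\le2\ell$, whence $\|(I-E_0)AE_0\|\le2\ell$.

Let $W$ be an orthonormal basis matrix of the range of $E_0$, and put $Z=XW$. Since $W^TZ\ge(\alpha/4)I$, the matrix $Z$ has full column rank and its pseudoinverse satisfies $\|Z^\dagger\|\le4/\alpha$. We have $E=ZZ^\dagger$ and
\[
AZ=Z(W^TAW)+[A,X]W+X(I-E_0)AW .
\]
Thus $\|(I-E)AE\|\le4(\kappa+2\ell)/\alpha$, which proves (a). The identity $E=(Z^\dagger)^TW^TX$ proves (b). For (c), let $Ex=0$ and $y=(I-E_0)x$. Then $E_0Xx=0$, so
\[
x^TXx=y^TXx\le(y^TXy)^{1/2}(x^TXx)^{1/2}.
\]
Hence $x^TXx\le y^TXy\le\alpha\|x\|^2$.
\end{proof}

\subsection{Proposition~\ref{pn:select}}

\begin{proof}
Appending zero coordinates does not change the selections, so we may assume that $x$ has dimension $D\ge N$. For $0\le G<bI$ of rank at most $N$, with $N$ largest eigenvalues $\lambda_1,\dots,\lambda_N$, put
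\[
\Psi_b(G)=\tr(bI-G)^{-1}-\frac{D-N}b=\sum_{l=1}^N\frac1{b-\lambda_l}.
\]
We show by induction that $G_i<b_iI$ and $\Psi_{b_i}(G_i)\le N/2$. This holds for $i=0$. Suppose that it holds for $G=G_{i-1}$ and $b=b_{i-1}$. Put $b'=b_i$, $Z=(b'I-G)^{-1}$ and $\mu_s=\sum_{l\le N}(b'-\lambda_l)^{-s}$ for $s=1,2$. Since $Z^s\ge(b')^{-s}I$,
\[
\Ex\, x^TZ^sx\le(b')^{-s}+N^{-1}\tr\{Z^s-(b')^{-s}I\}=\mu_s/N .
\]
Also $\Delta=\Psi_b(G)-\Psi_{b'}(G)\ge2\mu_2/N$ and $\mu_1<N/2$. Hence $\Ex\{x^TZ^2x/\Delta+x^TZx\}<1$, and the expression in braces is less than one at some support point. At that point $x^TZx<1$, so $G+xx^T<b'I$. The Sherman--Morrison formula gives
\[
\Psi_{b'}(G+xx^T)=\Psi_{b'}(G)+\frac{x^TZ^2x}{1-x^TZx}\le\Psi_b(G).
\]
The minimizer $x_i$ does at least as well. This completes the induction, and $b_N=4$.
\end{proof}

\subsection{Proposition~\ref{pn:main}}

The first lemma shows that (\ref{eq:K}) never excludes a true solution.

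\begin{lem}\label{lem:valid}
If $Q\in\cC$ is a projection of rank $m$, then $Q\in\cK(E)$ for every projection $E$ of rank less than $m$.
\end{lem}

\begin{proof}
Let $\Gamma_0$ be an orthonormal basis matrix of the range of $Q$. Put $A_0=\Gamma_0^TA\Gamma_0$, $Y=\Gamma_0^TF\Gamma_0$ and $D=A\Gamma_0-\Gamma_0A_0$. Then $\|D\|\le1$ and
\[
[A_0,Y]=\Gamma_0^T[A,F]\Gamma_0-D^TF\Gamma_0+\Gamma_0^TFD .
\]
Thus $\|[A_0,Y]\|\le\kappa_0$, where $\kappa_0=\|[A,E]\|+2$. The ranges of $Q$ and $F$ intersect in dimension at least $r$, so $Y$ has at least $r$ eigenvalues equal to one.

Let $w=38\kappa_0$, and let $R_i$ be the spectral projection of $A_0$ for $[iw,(i+1)w)$. Since $3\pi/38<1/4$, Lemma~\ref{lem:pinch} gives $Y\le3\sum_iR_iYR_i+I/4$. So $\sum_iR_iYR_i$ has $r$ orthonormal eigenvectors $z_1,\dots,z_r$ with eigenvalues at least $1/4$, and each can be taken in the range of a single $R_i$. The vectors $y_l=\Gamma_0z_l$ are orthonormal and satisfy $y_l^TFy_l=z_l^TYz_l\ge1/4$.

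Because $\|D\|\le1$, every eigenvalue of $A_0$ is within one of an eigenvalue of $A$. For each nonzero $R_i$ we can therefore choose an index $j(i)$ so that $\widetilde A_0=\sum_ia_{j(i)}R_i$ satisfies $\|A_0-\widetilde A_0\|\le w+1$. Put $j_l=j(i)$ when $z_l$ lies in the range of $R_i$. Then
\[
(A-a_{j_l}I)y_l=\{D+\Gamma_0(A_0-\widetilde A_0)\}z_l ,
\]
so the matrix with these columns has norm at most $w+2\le\rho$. Also $\|B^TQ\|\le1$. The matrix with the $r$ columns $T_{j_l}y_l$ thus consists of three blocks of norm at most one. Its squared norm is at most $3$, and its squared Frobenius norm is at most $3r$. Hence $X_j=\sum_{l:\,j_l=j}y_ly_l^T$ and $X'=Q$ satisfy (\ref{eq:K}).
\end{proof}

\begin{lem}\label{lem:nofail}
If $t\ge L_n^*$, Algorithm~\ref{alg:trial} does not report failure.
\end{lem}

\begin{proof}
There is a projection $Q\in\cC$ of rank $m$. By Lemma~\ref{lem:valid} it belongs to every set $\cK(E)$ that is encountered, so none is empty. Nearest points of closed convex sets containing $Q$ satisfy
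\[
\|X'-Q\|_F^2\le\|X-Q\|_F^2-\|X'-X\|_F^2 .
\]
For the same reason, $\|X-Q\|_F^2\le\|I-Q\|_F^2=k$ after step 1. Each replacement of $X$ lowers this quantity by more than $\alpha^2$. There are therefore fewer than $k/\alpha^2$ replacements.
\end{proof}

\begin{lem}\label{lem:output}
There is an absolute constant $C_0$ such that, for every $t>0$, Algorithm~\ref{alg:trial} either reports failure or returns a $k$-dimensional subspace $\cS$ with $L_n(\cS)\le C_0t$.
\end{lem}

\begin{proof}
Throughout step 2 we have $X\in\cC$. Proposition~\ref{pn:round} gives
\begin{equation}\label{eq:E}
\|[A,E]\|\le K_\alpha,\qquad \|EB\|\le4/\alpha=1024,\qquad (I-E)X(I-E)\le\alpha I .
\end{equation}
Suppose that step 3 is reached. Then $F(\sum_jX_j)F\le FX'F\le2\alpha I$. By (\ref{eq:K}), the sum of $\|Fy\|^2$ over all pairs $(y,j)$ is at least $r/4$, and the discarded pairs contribute at most $3r/24$. The kept pairs therefore contribute at least $r/8$. Give them probabilities proportional to $\|Fy\|^2$. Then
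\[
\Ex\,Fvv^TF\le\frac{16\alpha}rI=\frac I{16r},\qquad
\frac1{384}\Ex\,T_jvv^TT_j^T\le\frac{24}{384r}I=\frac I{16r}.
\]
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\Ex xx^T\le I/N$. Also $\|x\|^2\le(1+24/384)/2<1$, so Proposition~\ref{pn:select} applies.

Let $\Lambda$ be the diagonal matrix of the numbers $a_j$ attached to the selected pairs, and put $D=AV-V\Lambda$. The diagonal blocks of the inequality $G_N\le4I$ give
\begin{equation}\label{eq:V}
\|FV\|^2\le8,\qquad \|V\|^2\le\nu,\qquad \|D\|^2\le\rho^2\nu,\qquad \|B^TV\|^2\le\nu .
\end{equation}
Since $[A,VV^T]=DV^T-VD^T$ and $\|[A,E]\|\le\rho$, it follows from (\ref{eq:E}) and (\ref{eq:V}) that
\[
0\le X^\star\le I,\qquad \|[A,X^\star]\|\le2\rho,\qquad \|X^\star B\|\le2 .
\]
Moreover $\rho\le40(K_\alpha+2)$. By Proposition~\ref{pn:round}(a) and (b), $\|[A,E^\star]\|$ and $\|E^\star B\|$ are bounded by an absolute constant.

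We next bound the rank of $E^\star$ from below. The matrix $FVV^TF$ has trace $N$, rank at most $N$ and norm at most $8$. Its eigenvalues below $1/2$ sum to at most $N/2$, so at least $N/16=r$ eigenvalues are $1/2$ or more. Let $\mathcal N$ be spanned by $r$ corresponding eigenvectors. It lies in the range of $F$. For $z=e+y$, with $e$ in the range of $E$ and $y\in\mathcal N$,
\[
\|y\|^2\le2\|V^Ty\|^2\le4\|V^Tz\|^2+4\nu\|e\|^2 .
\]
Therefore
\[
\|z\|^2\le4(1+\nu)(\|e\|^2+\|V^Tz\|^2)=4(1+\nu)^2\,z^TX^\star z .
\]
These vectors $z$ form a subspace of dimension $m$. Since $4(1+\nu)^2<10^8$, Proposition~\ref{pn:round}(c) shows that this subspace meets the kernel of $E^\star$ only at zero. Hence $\rank E^\star\ge m$.

Whichever way step 5 is reached, we now have $\rank E^\star\ge m$, $\|[A,E^\star]\|\le C_0$ and $\|E^\star B\|\le C_0$ for an absolute $C_0$. Let $Q$ project onto the $m$ chosen eigenvectors. Then $(I-Q)AQ=(I-E^\star)AE^\star Q$ and $QB=QE^\star B$. Both have norm at most $C_0$, which proves the lemma.
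\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:main}]
By Proposition~\ref{pn:obj}, $L_n^*=0$ exactly when $\cE_{\hM}(\hU)$ has dimension at most $k$. In that case no trial is run and $L_n(\hE_k)=0$.

Now let $L_n^*>0$. The span of any $k$ orthonormal eigenvectors of $\hM$ shows that $L_n^*\le\|\hU\|$, so the first trial succeeds by Lemma~\ref{lem:nofail}. By Lemma~\ref{lem:output}, every trial with $t<L_n^*/C_0$ fails. There are thus at most $2+\log_2(C_0\|\hU\|/L_n^*)$ trials. At the first failure we have $t<L_n^*$ by Lemma~\ref{lem:nofail}, and the preceding trial gives
\[
L_n(\hE_k)\le2C_0t<2C_0L_n^* .
\]
This proves (i), and the bound on the number of trials, with $C=2C_0$.

A trial has $O(k)$ semidefinite programs, each with $O(d^3)$ variables, and $O(k)$ calls of Algorithm~\ref{alg:round}. Each call has a bounded number of passes, and each pass has at most $d$ nonzero projections $\Pi_j$. Step 3 makes at most $16d$ selections from at most $d^2$ candidates. This proves (iii). Finally, Proposition~\ref{pn:obj} gives
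\[
L(\hE_k)\le CL_n^*+\epsilon_n\le C(L^*+\epsilon_n)+\epsilon_n,
\]
which is (ii).
\end{proof}

\subsection{Proposition~\ref{pn:angle}}

\begin{proof}
Let $\Gamma$ and $G$ be orthonormal basis matrices of $\cE$ and $\cS^\perp$. Put $\tau=L(\cS)$, $\Omega=\Gamma^TM\Gamma$, $\Lambda=G^TMG$ and $Z=\Gamma^TG$. Since $\cS$ and $\cE$ have the same dimension, $\|Z\|=\|P_\cS-P_\cE\|$. The matrices
\[
D=\Omega Z-Z\Lambda=\Gamma^TP_\cS MG\qquad\text{and}\qquad U^T\Gamma Z=U^TG
\]
have norm at most $\tau$.

Let $\gamma'\ge\delta$ be the minimum of $\sigma$ over the eigenvalues of $\Lambda$. Take $f$ and $p$ from Section~\ref{app:smooth} with $w=\gamma'/3$. Choose a unit vector $x$ with $\|Zx\|=\|Z\|$, and put $x_\lambda=f(\Lambda-\lambda I)x$ and $y_\lambda=Zx_\lambda$. Then
\[
\int\|x_\lambda\|^2d\lambda=1,\qquad \int\|(\Lambda-\lambda I)x_\lambda\|^2d\lambda\le(\gamma'/8)^2,
\]
and
\[
(\Omega-\lambda I)y_\lambda=Dx_\lambda+Z(\Lambda-\lambda I)x_\lambda,\qquad U^T\Gamma y_\lambda=U^TGx_\lambda .
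\]
The function $\sigma$ is $1$-Lipschitz, so $\sigma(\lambda)\ge2\gamma'/3$ wherever $y_\lambda\ne0$. With $J=(\int\|y_\lambda\|^2d\lambda)^{1/2}$, the definition of $\sigma$ and the triangle inequality in $L^2$ give
\[
\tfrac23\gamma'J\le\sqrt2\,\tau+\tfrac18\gamma'\|Z\| .
\]
By Plancherel's theorem, $J^2=\int p(t)\|Ze^{\ii t\Lambda}x\|^2dt$. By (\ref{eq:duh}), $\|Ze^{\ii t\Lambda}x\|\ge\|Z\|-|t|\tau$. Jensen's inequality then yields $J\ge\|Z\|-3\pi\tau/(2\gamma')$. Combining the two bounds on $J$ gives
\[
\|Z\|\le\frac{24(\sqrt2+\pi)}{13}\,\frac\tau{\gamma'}\le\frac{9\tau}{\gamma'}\le\frac{9\tau}\delta .
\]

Now suppose that $18\tau\le\delta$, so that $\|Z\|\le1/2$. Let $z$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$, and put $v=Gz$. Then $\|Q_\cE v\|\ge\sqrt3/2$ and $\|(M-\lambda I)Q_\cE v\|\le\|(M-\lambda I)v\|\le\tau$. So $\lambda$ is within $2\tau/\sqrt3\le\gamma/10$ of an eigenvalue of $M$ on $\cE^\perp$. Hence $\gamma'\ge9\gamma/10$ and $\|Z\|\le10\tau/\gamma$.

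Since always $\|Z\|\le1$, we have $\|Z\|\le\omega(18\tau)$ in all cases. As $\omega$ is nondecreasing, Proposition~\ref{pn:main}(ii) gives (\ref{eq:angle}). The consistency statements follow from $\omega(\epsilon)\le\epsilon/\delta$.
\end{proof}

\subsection{Proposition~\ref{pn:lower}}

\begin{proof}
First let $\epsilon\le\delta$. Choose unit vectors $x\in\cE$ and $y\in\cE^\perp$ and a number $\lambda$ with $My=\lambda y$ and $\|(M-\lambda I)x\|^2+\|Ux\|^2=\gamma^2$. Let $\Pi$ project onto $\spn(x,y)$, and let $O$ rotate this plane through the angle $\theta\in[0,\pi/2]$ with $\sin\theta=\epsilon/\gamma$. Then $O-I=\Pi(O-I)\Pi$ and $\|O-I\|\le\sqrt2\sin\theta$. For $Z=M-\lambda I$ and for $Z=U$ we have $\|Z\Pi\|\le\gamma$, so
\[
\|OZO^T-Z\|=\|[O-I,Z]\|\le2\sqrt2\,\gamma\sin\theta\le3\epsilon .
\]
The pair $(OMO^T,OUO^T)$ lies in $\Theta_u$. Its envelope is $O\cE$, at distance $\sin\theta=\omega(\epsilon)$ from $\cE$.

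Next let $\epsilon>\delta$. Let $(x,\lambda)$ attain $\delta$, put $\cS=\cE\cap x^\perp$, and let $y\in\cE^\perp$ be a unit eigenvector of $M$. Define
\[
M'=P_\cS MP_\cS+Q_\cS MQ_\cS,\qquad U'=P_\cS UP_\cS+\delta(P_\cS+yy^T).
\]
Then $M'>0$ and $U'\ge0$. We have $\|M'-M\|=\|P_\cS(M-\lambda I)x\|\le\delta$. Since $P_\cS UP_\cS=(I-xx^T)U(I-xx^T)$, we also have $\|U'-U\|\le2\|Ux\|+\delta\le3\delta$. The $u$-dimensional subspace $\spn(U')=\cS\oplus\spn(y)$ reduces $M'$, so it is the envelope of $(M',U')$. It contains $y\perp\cE$, and its distance from $\cE$ is therefore $1=\omega(\epsilon)$.

In either case, a Fisher consistent rule that receives the new pair as input returns its envelope. This proves the last claim.
\end{proof}

\end{document}
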